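\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cor}{\operatorname{Corr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kendall's $\tau$ as a lag-invariant dependence measure for time series:\\ rigidity and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

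\begin{document}
\maketitle

\begin{abstract}
Can a single rank correlation, computed without aligning two stationary time series, certify that one is an increasing function of a time shift of the other? In this article, we consider the correlation between the numbers of time points at which the two series exceed an independent copy. It satisfies the axioms for multivariate dependence measures. Under short-range dependence, and if each series has positive finite-dimensional copula densities, we prove that its long-window limit equals one exactly when the series are related in this way. Neither assumption can be dropped, and the statement fails for Pearson's and Spearman's coefficients. For vectors with independent components, we prove a dimension-free stability theorem with optimal linear rate, up to an unavoidable cyclic rotation of the ranks. For Gaussian processes whose autocovariances tend to zero and whose spectrum has no gap at the origin, we show that the established multivariate Kendall's $\tau$ of long windows tends to zero unless the standardized series are shifts of each other. Additionally, under summable strong mixing coefficients, agreement of all ordinal pattern counts up to $o(\sqrt n)$ in $L_2$ forces one series to be an increasing function of a shift of the other.
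\end{abstract}

\section{Introduction}

The dependence between two stationary time series is often summarized by cutting a window out of each series and applying a measure of dependence between random vectors. Such measures have two origins. (I) One generalizes Kendall's $\tau$ or Spearman's $\rho$ subject to a system of axioms (see \cite{grothe}). (II) One describes the co-movement of the series directly, as ordinal pattern dependence does (see \cite{schnurr}).

Betken, Dehling, N\"u\ss gen and Schnurr \cite{betken} set out to connect the two approaches. Their claim that ordinal pattern dependence satisfies the axioms was later disproved in \cite{silbernagel}. Their second message is unaffected by this: they single out multivariate Kendall's $\tau$ as the classical coefficient that responds to dependence across different time points. The evidence is clearest in a simulation in which one series is the other one shifted by a single step. There, ordinal pattern dependence is small or negative unless the lag is supplied (see \cite{schnurrdehling}), whereas multivariate Kendall's $\tau$ is large and grows with the window. In the present paper, we explain this observation.

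For two random variables, $\tau=1$ means that one is an increasing function of the other. For two series with an unknown delay, the corresponding notion of perfect dependence is
\begin{equation}\label{eq:lagged}
Y_t=\varphi(X_{t+k})\quad\text{almost surely for all }t,\quad\text{with }\varphi\text{ increasing and }k\in\Z .
\end{equation}
In this case, we call $Y$ a \emph{lagged copy} of $X$. One can, of course, inspect the lags one at a time. We ask whether a single correlation that does not involve any lag can recognize \eqref{eq:lagged}. There is reason for doubt. The versions of Kendall's $\tau$ considered below do not change when the two windows are permuted separately, so they keep no record of the order of time. Moreover, the long-run Pearson and Spearman correlations can equal one for series that are far from satisfying \eqref{eq:lagged}.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:kappa}, gives a positive answer. Under short-range dependence, and if each series has positive finite-dimensional copula densities,
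\[
\sum_{k\in\Z}\tau(X_0,Y_k)\le\Big(\sum_{k\in\Z}\tau(X_0,X_k)\Big)^{1/2}\Big(\sum_{k\in\Z}\tau(Y_0,Y_k)\Big)^{1/2}
\]
holds with equality if and only if $Y$ is a lagged copy of $X$. No model is assumed, and the joint law of the two series may be singular. The ratio of the two sides is a limit of measures that satisfy the axioms of \cite{grothe}, and under absolute regularity it can be estimated from one sample path. Section~\ref{sec:stability} deals with approximate equality for vectors with independent components. In Section~\ref{sec:gauss}, we return to the multivariate Kendall's $\tau$ studied in \cite{betken}. For Gaussian processes with autocovariances tending to zero and no spectral gap at the origin, it turns out that \eqref{eq:lagged} is the only dependence for which this coefficient can fail to vanish on long windows. Section~\ref{sec:comparison} contains a comparison with other measures, including a characterization of \eqref{eq:lagged} by ordinal pattern counts under summable strong mixing coefficients. The longer proofs are collected in Section~\ref{sec:proofs}.

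The ingredients of our coefficient are known. Averages of pairwise rank correlations appear in \cite{grothe}, and correlations of collapsed vectors in \cite{hofert}. Up to a factor, $\sum_k\tau(X_0,X_k)$ is the value at zero of the Kendall spectral density, whose estimation is analyzed in \cite{vanhecke}. To the best of our knowledge, the cases of equality and of approximate equality have not been determined before.

\section{Long-run Kendall's $\tau$ as a measure of dependence}\label{sec:kappa}

Throughout, $(X_t,Y_t)$, $t\in\Z$, denotes a stationary bivariate process, and $\bX=(X_1,\dots,X_n)$, $\bY=(Y_1,\dots,Y_n)$ denote either its windows or general random vectors. All one-dimensional distribution functions are continuous. A tilde marks an independent copy of the pair, so that Kendall's $\tau$ of two random variables is $\tau(U,V)=\E[\sgn(U-\tilde U)\sgn(V-\tilde V)]$. If $F$ and $G$ are the distribution functions of $X_0$ and $Y_0$, then \eqref{eq:lagged} is equivalent to $G(Y_t)=F(X_{t+k})$ almost surely.

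\subsection{Definition and axioms}

\begin{definition}
With $N(\bX):=\sum_{t=1}^n\sgn(X_t-\tilde X_t)$, we define
\[
\kappa_n(\bX,\bY):=\Cor\big(N(\bX),N(\bY)\big)
=\frac{\sum_{s,t}\tau(X_s,Y_t)}{\big(\sum_{s,t}\tau(X_s,X_t)\sum_{s,t}\tau(Y_s,Y_t)\big)^{1/2}},
\]
and $\kappa_n:=0$ if the denominator vanishes. For a stationary process, the \emph{long-run Kendall's $\tau$} is $\kappa(X,Y):=\lim_{n\to\infty}\kappa_n(\bX,\bY)$, provided that the limit exists.
\end{definition}

The multivariate Kendall's $\tau$ of \cite{grothe,betken} is built from the same counts, but uses only their extreme value:
\begin{equation}\label{eq:taun}
\tau_n(\bX,\bY):=\Cor\big(1_{\{\bX\le\tilde\bX\}},1_{\{\bY\le\tilde\bY\}}\big)=\Cor\big(1_{\{N(\bX)=-n\}},1_{\{N(\bY)=-n\}}\big).
\end{equation}

We recall the axioms of \cite{grothe} in the form given in \cite{silbernagel}. A \emph{measure of dependence} (1) takes values in $[-1,1]$, (2) is invariant under simultaneous permutations of the components, (3) is invariant under strictly increasing transformations of the components, and (4) vanishes for independent vectors. Moreover, (5) for fixed laws of $\bX$ and of $\bY$, it does not decrease when the joint distribution function and the joint survival function both increase pointwise.

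\begin{proposition}
On vectors with continuous marginals, $\kappa_n$ is a measure of dependence, and $\kappa_n(\bX,-\bY)=-\kappa_n(\bX,\bY)$.
\end{proposition}

\begin{proof}
Only (5) is not immediate. The ordering passes to each pair $(X_s,Y_t)$, the bivariate $\tau$ respects it (see \cite{tchen}), and the denominator of $\kappa_n$ is fixed.
\end{proof}

\subsection{Perfect dependence}

Let $\|\cdot\|_{\rm TV}$ denote the total mass of the variation of a signed measure, and put
\[
b_k:=\max_{U,V\in\{X,Y\}}\big\|P_{(U_0,V_k)}-P_{U_0}\otimes P_{V_k}\big\|_{\rm TV},\qquad k\in\Z .
\]
We use two assumptions.
\begin{itemize}
\item[(M)] The process is mixing in the sense of ergodic theory, and $\sum_{k\ge1}kb_k<\infty$.
\item[(P)] For every $n$, the law of $(X_1,\dots,X_n)$ has the same null sets as the product of its marginals. The same holds for $(Y_1,\dots,Y_n)$.
\end{itemize}
Assumption (M) holds for absolutely regular processes whose coefficients satisfy $\sum_kk\beta_k<\infty$. Assumption (P) concerns each series separately. It holds, for instance, if the conditional law of an observation given the past of its own series has a positive density on $\R$.

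Since $|\tau(U_0,V_k)|\le2b_k$, assumption (M) yields
\[
T(U,V):=\sum_{k\in\Z}\tau(U_0,V_k)=\lim_{n\to\infty}\frac1n\E\big[N(\mathbf U)N(\mathbf V)\big],\qquad U,V\in\{X,Y\}.
\]

\begin{theorem}\label{thm:main}
Assume {\rm(M)} and {\rm(P)}. Then $T(X,X)>0$ and $T(Y,Y)>0$, so that
\[
\kappa(X,Y)=\frac{T(X,Y)}{\sqrt{T(X,X)\,T(Y,Y)}}
\]
exists and is invariant under time shifts of either series. Moreover, $\kappa(X,Y)=1$ if and only if $Y$ is a lagged copy of $X$, and $\kappa(X,Y)=-1$ if and only if $-Y$ is a lagged copy of $X$.
\end{theorem}

The proof is given in Section~\ref{sec:proofmain}. It turns $\kappa=1$ into an exact identity between conditional distribution functions and then compares the jumps on both sides.

\begin{remark}
As a limit of correlations, $\kappa$ is positive semidefinite. Consider any jointly stationary family of series, any two of which satisfy (M) and (P). By Theorem~\ref{thm:main}, $\sqrt{1-\kappa}$ is a Hilbert space metric on this family modulo time shifts and increasing transformations.
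\end{remark}

The next two examples show that neither assumption can be dropped. In both, $U_t$, $t\in\Z$, are i.i.d.\ uniform on $[0,1]$ and independent of the labels $\ell_t$. Given $\ell$ and $\tilde\ell$, the signs $\sgn(X_t-\tilde X_t)$ at times with $\ell_t=\tilde\ell_t$ are independent and symmetric. Hence $\E N(\bX)^2\ge n/3$, and $\kappa=1$ follows once $\E(N(\bX)-N(\bY))^2=o(n)$.

\begin{example}[The rate in (M) cannot be relaxed to $b_k=O(k^{-2})$]
Let $\ell_t\in\{0,1\}$ be the determinantal process with kernel $K(s,t)=\sin(\pi(s-t)/2)/(\pi(s-t))$ and $K(t,t)=1/2$. It is mixing, and every finite word has positive probability (see \cite{lyons}). Put $X_t=\ell_t+U_t$ and $Y_t=1-\ell_t+U_t$. Then (P) holds. For $k\neq0$, we have $\Cov(\ell_0,\ell_k)=-K(0,k)^2$, so that $b_k=O(k^{-2})$ and
\[
\sum_k\Cov(\ell_0,\ell_k)=\frac14-\sum_{k\ \rm odd}\frac1{\pi^2k^2}=0 .
\]
Since $N(\bX)-N(\bY)=2\sum_{t\le n}(\ell_t-\tilde\ell_t)$, we obtain $\kappa=1$. Yet $Y$ is not a lagged copy of $X$.
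\end{example}

\begin{example}[Absolute continuity cannot replace (P)]\label{ex:swap}
Let $\ell_t$ be the stationary Markov chain on $\{0,1,2\}$ that moves from $0$ to $1$, and from each of $1$ and $2$ to $0$ or $2$ with equal probabilities. Its marginal law is uniform. Let $\sigma$ be the permutation of $\Z$ that exchanges $t$ and $t+1$ whenever $\ell_t=0$. Put $X_t=\ell_t+U_t$ and $Y_t=\ell_t+U_{\sigma(t)}$. This process is absolutely regular with exponential rate, and each series has finite-dimensional densities. The two sign sequences agree, except that their entries at $t$ and $t+1$ are exchanged when $\ell_t=\tilde\ell_t=0$. Thus $|N(\bX)-N(\bY)|\le4$ and $\kappa=1$, although $Y$ is not a lagged copy of $X$.
\end{example}

\subsection{Estimation}

Distant blocks of one sample path can take the place of independent copies. Given $2mn$ observations, define $N^{ij}(X):=\sum_{t=1}^n\sgn(X_{2in+t}-X_{2jn+t})$ for $0\le i<j<m$, and
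\[
\hat\kappa:=\frac{\sum_{i<j}N^{ij}(X)N^{ij}(Y)}{\big(\sum_{i<j}N^{ij}(X)^2\sum_{i<j}N^{ij}(Y)^2\big)^{1/2}} .
\]
The counts $N^{ij}$ are computed from each series separately.

\begin{proposition}
Assume {\rm(P)} and absolute regularity with $\sum_kk\beta_k<\infty$. If $m\to\infty$ and $m=O(n^2)$, then $\hat\kappa=\kappa(X,Y)+O_P(m^{-1/2})$.
\end{proposition}

\begin{proof}
By Berbee's lemma \cite{berbee}, the $m$ blocks coincide with independent blocks outside an event of probability at most $m\beta_n$. This tends to zero, since monotonicity gives $\beta_n=o(n^{-2})$. For independent blocks, the three sums divided by $n\binom m2$ are $U$-statistics with means $T(U,V)+O(1/n)$. Their kernels have bounded second moments, because partial sums of a bounded, centered, stationary sequence with $\sum_kk\beta_k<\infty$ have fourth moment $O(n^2)$ (see \cite{yokoyama}). Hence their variances are $O(1/m)$. The limiting denominator is positive by Theorem~\ref{thm:main}.
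\end{proof}

\section{Stability for vectors with independent components}\label{sec:stability}

We now ask what follows if $\kappa_n$ is merely close to one. Let $\rho$ denote Spearman's $\rho$, and let $\gamma:=3\tau-2\rho$. This combination goes back to \cite{daniels}. It takes values in $[-1,1]$ and measures the agreement of the cyclic orders of three independent observations (see \cite{fisherlee}).

\begin{theorem}\label{thm:stable}
There is an absolute constant $C$ with the following property. Let each of $\bX$ and $\bY$ have independent components, with continuous distribution functions $F_i$ and $G_j$, and let their joint law be arbitrary. If $\kappa_n(\bX,\bY)\ge1-\eps$, then there are a permutation $\sigma$ and numbers $\alpha_1,\dots,\alpha_n$ such that
\[
\frac1n\sum_{j=1}^n\gamma(X_{\sigma(j)},Y_j)\ge1-C\eps,\qquad
\frac1n\sum_{j=1}^n\E\dist\big(G_j(Y_j)-F_{\sigma(j)}(X_{\sigma(j)})-\alpha_j,\Z\big)^2\le C\eps .
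\]
\end{theorem}

In particular, let $X$ and $Y$ be two jointly stationary i.i.d.\ sequences with $\kappa_n\ge1-\eps$ for some $n$. Then there is a lag $k$ with $\gamma(X_k,Y_0)\ge1-C\eps$. No mixing of the pair is required.

The rate in the first bound is optimal. For i.i.d.\ pairs with $Y_j=X_j$ with probability $p$, and with an independent $Y_j$ otherwise, we have $\kappa_n=p(p+2)/3$ and $\gamma(X_j,Y_j)=p^2$. Furthermore, $\gamma$ cannot be replaced by $\tau$, that is, the rotations $\alpha_j$ are needed:

\begin{proposition}\label{prop:rotation}
There are $n$-dimensional vectors $\bX$ and $\bY$, each with i.i.d.\ uniform components, such that $\kappa_n\to1$ and $\frac1n\sum_j\max_i|\tau(X_i,Y_j)|\to0$ as $n\to\infty$.
\end{proposition}

Both results are proved in Section~\ref{sec:proofstable}. The key lemma is a Hilbert space analogue of the Friedgut--Kalai--Naor theorem \cite{fkn}, which says that an almost additive Boolean function essentially depends on one variable. The device of splitting the variables into two groups is taken from the extensions of that theorem in \cite{jendrej,rubinstein}.

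\section{Multivariate Kendall's $\tau$ on long windows}\label{sec:gauss}

We turn to the coefficient $\tau_n$ in \eqref{eq:taun}. For a centered Gaussian process, \cite{betken} shows that
\begin{equation}\label{eq:orthant}
\tau_n=\frac{r_n-p_nq_n}{\sqrt{p_n(1-p_n)q_n(1-q_n)}},
\end{equation}
where $p_n=\Pr(\bX>0)$, $q_n=\Pr(\bY>0)$ and $r_n=\Pr(\bX>0,\bY>0)$. These are persistence probabilities. Depending on the spectrum, they may decay exponentially, more slowly, or faster, and in general only their logarithms have been estimated (see \cite{feldheim}). Such estimates cannot decide whether the ratio \eqref{eq:orthant} tends to zero. The following theorem does so without evaluating any of the three probabilities.

\begin{theorem}\label{thm:gauss}
Let $(X_t,Y_t)$ be a centered stationary Gaussian process such that the autocovariances of $X$ and of $Y$ tend to zero. Assume that $0$ belongs to the support of the spectral measure of $X$.
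\begin{enumerate}
\item[\rm(i)] If $Y$ is not a lagged copy of $X$, then $\tau_n\to0$.
\item[\rm(ii)] If $Y$ is a lagged copy of $X$ with lag $k$, then $\tau_n=p_{n+|k|}/p_n+o(1)$. If, in addition, the autocovariances are nonnegative, then $\liminf_n\tau_n\ge2^{-|k|}$.
\end{enumerate}
\end{theorem}

No rate of decay is needed, and nothing is assumed about the cross-covariances. Thus the theorem covers ARMA processes as well as fractional Gaussian noise with any Hurst parameter. Part (ii) accounts for the shifted AR(1) process simulated in \cite{betken}. Part (i) shows that the effect disappears on long windows as soon as any amount of independent Gaussian white noise is added to one series.

The proof is given in Section~\ref{sec:proofgauss}. It moves thin layers along the facets of an orthant outwards, in the spirit of Nazarov's bound for the Gaussian perimeter \cite{nazarov}.

\begin{remark}
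The decay of the autocovariances cannot be omitted. If $X_t=\zeta+\eta_t$ and $Y_t=\zeta+\eta_t'$ with independent standard normal variables, then $p_n=q_n=1/(n+1)$ and $r_n=1/(2n+1)$, so that $\tau_n\to1/2$.
\end{remark}

\section{Long-run Kendall's $\tau$ in contrast to other dependence measures}\label{sec:comparison}

\subsection{Pearson's correlation coefficient and Spearman's $\rho$}

Theorem~\ref{thm:main} becomes false if $\tau$ is replaced by Pearson's or Spearman's coefficient.

\begin{example}
With $U$ and $\sigma$ as in Example~\ref{ex:swap}, put $X_t=U_t$ and $Y_t=U_{\sigma(t)}$. Both series are i.i.d., and (M) and (P) hold. The sums $\sum_{t\le n}X_t$ and $\sum_{t\le n}Y_t$ differ by at most $2$. Hence the long-run Pearson and Spearman correlations equal one. On the other hand, $Y_0$ equals each of $X_{-1},X_0,X_1$ with probability $1/3$. Each of these lags contributes $\tau=7/27$, so that $\kappa=7/9$.
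\end{example}

\subsection{Ordinal patterns}

Ordinal pattern dependence and $\kappa$ may have opposite signs. Consider the Gaussian AR(1) process of \cite{betken} with coefficient matrix $\left(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right)$, where $a^2+b^2<1$. Its cross-correlation at lag $k$ is $b(a^2+b^2)^{(|k|-1)/2}$ for odd $k$ and zero for even $k$. Therefore $\kappa$ has the sign of $b$. The ordinal pattern dependence of order one is $-\frac2\pi\arcsin(b/\sqrt{1-a^2})$, as computed in \cite{betken}.

Ordinal pattern dependence compares patterns at equal times. Comparing only their numbers of occurrences removes the need for alignment, and again this recognizes lagged copies. Let $\Pi$ denote the ordinal pattern of a vector, that is, the permutation that sorts it (see \cite{bandt}), with ties broken by the time index. For a pattern $\pi$ of order $h$, put
\[
S_n^\pi(X):=\#\{1\le t\le n:\Pi(X_t,\dots,X_{t+h})=\pi\}.
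\]

\begin{theorem}\label{thm:patterns}
Let $(X_t,Y_t)$ be stationary and strongly mixing with summable mixing coefficients. Then $Y$ is a lagged copy of $X$ if and only if $\E\big(S_n^\pi(X)-S_n^\pi(Y)\big)^2=o(n)$ for every ordinal pattern $\pi$ of every order.
\end{theorem}

Theorem~\ref{thm:patterns} dispenses with (P), but it needs infinitely many statistics where Theorem~\ref{thm:main} needs one. It is a probabilistic relative of the fact that an automorphism of a mixing shift of finite type that preserves every periodic orbit is a power of the shift (see \cite{boyle}). The proof is given in Section~\ref{sec:proofpatterns}.

\section{Proofs}\label{sec:proofs}

Except in Section~\ref{sec:proofgauss}, we may and do assume that all one-dimensional marginals are uniform on $[0,1]$. We write $\lambda$ for Lebesgue measure and $\theta$ for the time shift.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

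Suppose that a real number $c$ satisfies
\begin{equation}\label{eq:null}
T(X,X)-2c\,T(X,Y)+c^2\,T(Y,Y)=0 .
\end{equation}
We show that $|c|=1$, and that $Y$ is a lagged copy of $X$ if $c=1$. This proves the theorem. Indeed, $c=0$ is then excluded, so $T(X,X)>0$, and $T(Y,Y)>0$ by symmetry. If $\kappa=1$, then \eqref{eq:null} holds with some $c>0$. The converse and the shift invariance are clear from the series defining $T$. The case $\kappa=-1$ follows by passing to $-Y$.

With $D_t:=\sgn(X_t-\tilde X_t)-c\sgn(Y_t-\tilde Y_t)$, equation \eqref{eq:null} says that $\E(\sum_{t\le n}D_t)^2=o(n)$.

\medskip\noindent\emph{Step 1: An exact identity.}
Let $Z$ be any of the observations $X_k,Y_k$, $k\in\Z$. Let $\nu_Z(x,\cdot)$ be the conditional law of $Z$ given $X_0=x$, and put $H_Z(x,z):=\nu_Z(x,[0,z])-z$. For $Z\in\{X_k,Y_k\}$, we have $\int\|\nu_Z(x,\cdot)-\lambda\|_{\rm TV}\,dx\le b_k$. Hence $B(x):=\sum_Z\|\nu_Z(x,\cdot)-\lambda\|_{\rm TV}$ is integrable. Whenever $B(x)<\infty$, the series
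\[
A(x):=\sum_{k\in\Z}\big(H_{X_k}(x,X_k)-c\,H_{Y_k}(x,Y_k)\big)
\]
converges uniformly and defines a random variable. We claim that
\begin{equation}\label{eq:identity}
A(x)\text{ is almost surely constant, for almost every }x .
\end{equation}

Let $f$ be bounded with $\int f\,d\lambda=0$, and put $A_f:=\int f(x)A(x)\,dx$. For every $z$,
\[
\E\big[f(\tilde X_0)\sgn(z-\tilde Z)\big]=2\int f(x)H_Z(x,z)\,dx .
\]
Let $W_0$ be a bounded, centered function of a single observation, let $W_t$ be its shifts, and put $g_t:=f(\tilde X_t)W_t$. Both $\E g_0g_k$ and $\E g_0D_k$ are $O(b_k)$. In particular, $\E(\sum_{t\le n}g_t)^2=O(n)$. The Cauchy--Schwarz inequality and the last display give
\[
0=\lim_{n\to\infty}\frac1n\E\Big[\sum_{t\le n}g_t\sum_{t\le n}D_t\Big]=\sum_k\E g_0D_k=2\E[W_0A_f].
\]
Now $A_f-\E A_f$ is itself a uniformly convergent series of variables of the type $W_0$. Thus $\Var A_f=0$. Since $\int H_Z(x,z)\,dx=0$, this remains true without the restriction $\int f\,d\lambda=0$. Letting $f$ run through the indicators of rational intervals and using Fubini's theorem, we obtain \eqref{eq:identity}.

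\medskip\noindent\emph{Step 2: Comparison of the jumps.}
For almost every $x$, we have $H_{X_0}(x,z)=1_{\{x\le z\}}-z$, and $H_{X_k}(x,\cdot)$ is continuous for $k\ne0$ by (P). Enumerate the atoms of $\nu_{Y_k}(x,\cdot)$ measurably, with positions $y_{ki}(x)$ and masses $p_{ki}(x)$, $i\ge1$. Unused indices receive mass zero. Then
\[
H_{Y_k}(x,z)=C_k(x,z)+\sum_ip_{ki}(x)1_{\{y_{ki}(x)\le z\}},
\]
where $C_k(x,\cdot)$ is continuous, $\sum_{k,i}p_{ki}(x)\le B(x)$ and $\sum_k\|C_k(x,\cdot)\|_\infty\le2B(x)$. On a set $E$ of full measure on which these statements and \eqref{eq:identity} hold, consider the measurable map
\[
\Gamma(x):=\big(x,\ (H_{X_k}(x,\cdot))_{k\neq0},\ (C_k(x,\cdot))_k,\ (p_{ki}(x))_{k,i},\ (y_{ki}(x))_{k,i}\big).
\]
Its values lie in the separable metrizable space
\[
[0,1]\times\ell^1(C[0,1])\times\ell^1(C[0,1])\times\ell^1\times[0,1]^{\Z\times\mathbb N},
\]
where the last factor carries the product topology. By separability, for almost every $x$, each neighborhood of $\Gamma(x)$ has a preimage of positive measure. Fix such an $x$. Since $Y_k$ has no atoms, the sets $\{x':p_{ki}(x')>0,\ y_{ki}(x')=y_{ki}(x)\}$ are null. We can therefore choose $x_m\in E\setminus\{x\}$ outside all of them with $\Gamma(x_m)\to\Gamma(x)$. Put
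\[
\Delta_m(z):=1_{\{x\le z\}}-1_{\{x_m\le z\}},\qquad
\Delta_{kim}(z):=1_{\{y_{ki}(x)\le z\}}-1_{\{y_{ki}(x_m)\le z\}} .
\]
Up to a remainder that tends to zero uniformly, $A(x)-A(x_m)$ equals $\Delta_m(X_0)-c\sum_{k,i}p_{ki}(x)\Delta_{kim}(Y_k)$. The latter tends to zero in $L_1$, and $A(x)-A(x_m)$ is constant. Hence
\begin{equation}\label{eq:jumps}
\Big\|\Delta_m(X_0)-c\sum_{k,i}p_{ki}(x)\Delta_{kim}(Y_k)\Big\|_{L_\infty}\longrightarrow0 .
\end{equation}
As $\|\Delta_m(X_0)\|_{L_\infty}=1$, it follows that $c\ne0$ and that some $p_{ki}(x)$ is positive.

Fix any $(k,i)$ with $p_{ki}(x)>0$. Given $\eps>0$, choose a finite set $J\ni(k,i)$ of indices with positive mass such that the total mass outside $J$ is below $\eps$. For $(l,j)\in J$, the set $I_{ljm}:=\{\Delta_{ljm}\ne0\}$ is an interval that shrinks to $y_{lj}(x)$. For large $m$, it has positive length by the choice of $x_m$, and intervals with the same $l$ are disjoint. By (P) for $Y$, the event
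\[
\{Y_k\in I_{kim}\}\cap\{Y_l\notin I_{ljm}\text{ for all }(l,j)\in J\text{ with }l\ne k\}
\]
has positive probability. On it, $\Delta_{kim}(Y_k)=\pm1$, and all other terms indexed by $J$ vanish. Since $|\Delta_m(X_0)|\in\{0,1\}$, relation \eqref{eq:jumps} shows that $|c|p_{ki}(x)$ is within $|c|\eps$ of $\{0,1\}$. Thus $|c|p_{ki}(x)=1$, and in particular $|c|\ge1$.

Equation \eqref{eq:null} also holds with $(X,Y,c)$ replaced by $(Y,X,1/c)$, so that $|c|\le1$. We conclude that $|c|=1$ and that, for almost every $x$, some $\nu_{Y_k}(x,\cdot)$ is a point mass.

\medskip\noindent\emph{Step 3: The lag is constant.}
Let $E_k$ be the set of $x$ for which $\nu_{Y_k}(x,\cdot)$ is a point mass, say at $\varphi_k(x)$. Then $Y_k=\varphi_k(X_0)$ almost surely on $\{X_0\in E_k\}$. In particular, the level sets of $\varphi_k$ are null. Suppose that $E_k$ and $E_l$ have positive measure for some $k\ne l$. By (P), the event $\{X_{-k}\in E_k,\,X_{-l}\in E_l\}$ has positive probability, and on it $\varphi_k(X_{-k})=Y_0=\varphi_l(X_{-l})$. This is impossible, because $(X_{-k},X_{-l})$ has a density. Hence one $E_k$ has full measure.

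\medskip\noindent\emph{Step 4: The function is the identity.}
Let $c=1$. Shifting $Y$ affects neither the assumptions nor \eqref{eq:null}. We may thus assume that $Y_t=\varphi(X_t)$ for all $t$, and apply Step 1 to this pair. For almost every $x$, \eqref{eq:identity} states that $\sum_kh_k(X_k)$ is constant, where
\[
h_k(z):=H_{X_k}(x,z)-H_{Y_k}(x,\varphi(z)),\qquad\sum_k\|h_k\|_\infty<\infty .
\]
By (P), the essential oscillation of $\sum_{|k|\le K}h_k(X_k)$ is the sum of the essential oscillations of the $h_k$, $|k|\le K$. It is also at most $2\sum_{|k|>K}\|h_k\|_\infty$. Letting $K\to\infty$, we see that
\[
h_0(z)=1_{\{x\le z\}}-1_{\{\varphi(x)\le\varphi(z)\}}+\varphi(z)-z
\]
is almost everywhere constant. Reducing modulo one gives $\varphi(z)=z+\alpha-1_{\{z>1-\alpha\}}$ almost everywhere, for some $\alpha\in[0,1)$.

To see that $\alpha=0$, we use a classical argument on bounded fluctuations (compare \cite{aizenman}). Put $\zeta_t:=X_t-Y_t=1_{\{X_t>1-\alpha\}}-\alpha$. Since $\E[D_t\mid X]=2\zeta_t$, we have $\sum_k\Cov(\zeta_0,\zeta_k)=0$. Therefore
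\[
\E\Big(\sum_{t=0}^{n-1}\zeta_t\Big)^2=-\sum_k\min(|k|,n)\Cov(\zeta_0,\zeta_k)\le\sum_k|k|b_k<\infty .
\]
Any weak $L_2$ limit point $g$ of the Ces\`aro means of these partial sums satisfies $\zeta_0=g-g\circ\theta$. Then $e^{2\pi ig}\circ\theta=e^{2\pi i\alpha}e^{2\pi ig}$. A mixing process has no eigenvalue other than one, so $\alpha=0$. \qed

\subsection{Proofs of Theorem~\ref{thm:stable} and Proposition~\ref{prop:rotation}}\label{sec:proofstable}

Let $s$ be the $1$-periodic function with $s(u)=\sgn(u)-2u$ for $|u|<1$. For uniform random variables $U$ and $V$, expanding the product gives
\begin{equation}\label{eq:gamma}
\gamma(U,V)=3\E\big[s(U-\tilde U)s(V-\tilde V)\big].
\end{equation}
Define $\Phi(y):=\sqrt3\,s(y-\cdot)\in L_2(\R/\Z)$. Then $\|\Phi(y)\|=1$ and $\E\Phi(V)=0$. Moreover, $\|\Phi(y)-\Phi(y')\|^2=12d(1-d)$, where $d=\dist(y-y',\Z)$. Put
\[
\xi(V|U):=\E\big\|\E[\Phi(V)\mid U]\big\|^2 .
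\]
This is a circular version of the coefficient in \cite{dette,chatterjee}. Let $c_{lm}:=\E e^{2\pi i(lU-mV)}$. From $s(u)=\sum_{l\ne0}e^{2\pi ilu}/(\pi il)$ and Parseval's identity, we obtain
\[
\gamma(U,V)=\frac3{\pi^2}\sum_{l,m\ne0}\frac{|c_{lm}|^2}{lm},\qquad
\xi(V|U)=\frac3{\pi^2}\sum_{l,m\ne0}\frac{|c_{lm}|^2}{m^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|\gamma(U,V)|\le\sqrt{\xi(V|U)\,\xi(U|V)} .
\end{equation}

\begin{lemma}\label{lem:fkn}
Let $X_1,\dots,X_n$ be independent, let $Y$ be uniform, and put $u_i:=\xi(Y|X_i)$ and $a:=1-\sum_iu_i$. Then $a\ge0$ and $\max_iu_i\ge1-294a$.
\end{lemma}

\begin{proof}
The variables $\E[\Phi(Y)\mid X_i]$ are orthogonal projections of $\Phi(Y)$ onto mutually orthogonal subspaces, so $a\ge0$. Split the indices into $I$ and $J=I^c$, and write
\[
\Phi(Y)=U+V+R,\qquad U:=\E[\Phi(Y)\mid X_I],\quad V:=\E[\Phi(Y)\mid X_J].
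\]
Let $u,v,r$ be the expected squared norms of $U,V,R$. Then $u\ge\sum_{i\in I}u_i$, $v\ge\sum_{i\in J}u_i$ and $r=1-u-v\le a$.

Take independent copies $X_I^0,X_I^1,X_J^0,X_J^1$. For $p,q\in\{0,1\}$, draw $Y_{pq}$ from the conditional law of $Y$ given $(X_I^p,X_J^q)$, conditionally independently. Then $\Phi_{pq}:=\Phi(Y_{pq})=U_p+V_q+R_{pq}$. Since $\E[R\mid X_I]=\E[R\mid X_J]=0$, the eight variables $U_p,V_q,R_{pq}$ are orthogonal. Hence $Q:=\Phi_{00}-\Phi_{10}-\Phi_{01}+\Phi_{11}$ satisfies $\E\|Q\|^2=4r$.

On the circle, $Q$ is a step function with jumps $-2\sqrt3$ at $Y_{00},Y_{11}$ and jumps $2\sqrt3$ at $Y_{10},Y_{01}$. Let $\delta$ be the circular distance from $Y_{00}$ to $\{Y_{10},Y_{01}\}$. For $0<t<\delta$, we have $Q(Y_{00}-t)-Q(Y_{00}+t)\ge2\sqrt3$. Thus $\|Q\|^2\ge6\delta$. Put
\[
A:=\|\Phi_{00}-\Phi_{10}\|^2,\qquad B:=\|\Phi_{00}-\Phi_{01}\|^2 .
\]
Both are at most $3$, and $\min(A,B)\le12\delta$. Consequently $\E\min(A,B)\le8r$.

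The variables $A':=\min(3,\|U_0-U_1\|^2)$ and $B':=\min(3,\|V_0-V_1\|^2)$ are independent, and
\[
|\sqrt A-\sqrt{A'}|\le\|R_{00}-R_{10}\|,\qquad|\sqrt B-\sqrt{B'}|\le\|R_{00}-R_{01}\| .
\]
It follows that $\E\min(A',B')\le16r+8r$, so that $\E A'\,\E B'\le3\E\min(A',B')\le72r$. It also follows that $\E A'\ge\frac12\E A-2r=u-r$, and likewise $\E B'\ge v-r$. Therefore
\[
uv\le(u-r)^+(v-r)^++r(u+v)\le73a .
\]
Averaging over a uniformly chosen $I$ gives $\sum_{i\ne j}u_iu_j\le292a$. Finally,
\[
\max_iu_i\ge\sum_iu_i^2\ge(1-a)^2-292a\ge1-294a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Write $\gamma_{ij}:=\gamma(X_i,Y_j)$, $u_{ij}:=\xi(Y_j|X_i)$ and $v_{ij}:=\xi(X_i|Y_j)$, and put
\[
a_j:=1-\sum_iu_{ij},\qquad a_i':=1-\sum_jv_{ij},\qquad e_{ij}:=u_{ij}+v_{ij}-2\gamma_{ij}.
\]
By Lemma~\ref{lem:fkn}, $a_j,a_i'\ge0$. By \eqref{eq:cs}, $e_{ij}\ge(\sqrt{u_{ij}}-\sqrt{v_{ij}})^2$. We have $\sum_{i,j}\tau(X_i,Y_j)=n\kappa_n$ and
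\[
\sum_{i,j}\rho(X_i,Y_j)=12\Cov\Big(\sum_iX_i,\sum_jY_j\Big)\le n .
\]
Hence
\[
S:=\sum_ja_j+\sum_ia_i'+\sum_{i,j}e_{ij}=2n-2\sum_{i,j}\gamma_{ij}\le6\eps n .
\]
Let $i(j)$ maximize $u_{ij}$. Call $j$ good if $u_{i(j)j}\ge0.9$ and $e_{i(j)j}\le0.01$. By Lemma~\ref{lem:fkn}, at most $2940S$ indices are not good.

For good $j$ and $i=i(j)$, we have $v_{ij}\ge(\sqrt{0.9}-0.1)^2>1/2$. Thus $v_{ij}$ is the unique largest number among $v_{i1},\dots,v_{in}$. In particular, $j\mapsto i(j)$ is injective on the good indices. Applying Lemma~\ref{lem:fkn} in both directions gives
\[
2(1-\gamma_{ij})=(1-u_{ij})+(1-v_{ij})+e_{ij}\le294(a_j+a_i'+e_{ij}).
\]
Extend the injection to a permutation $\sigma$. Since $\gamma\ge-1$,
\[
\sum_j(1-\gamma_{\sigma(j)j})\le147S+2\cdot2940S\le C\eps n .
\]

For the second bound, let $U,V$ be uniform. By \eqref{eq:gamma}, $\E(s(U-\tilde U)-s(V-\tilde V))^2=\frac23(1-\gamma(U,V))$. Hence there is a point $(x,y)$ with $\E(s(U-x)-s(V-y))^2\le\frac23(1-\gamma(U,V))$. Almost surely, half of this difference is congruent to $V-U-(y-x)$ modulo one. With $\alpha=y-x$, we get $\E\dist(V-U-\alpha,\Z)^2\le(1-\gamma(U,V))/6$. Apply this to each pair $(X_{\sigma(j)},Y_j)$.
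\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
Let $\bX$ be uniform on $[0,1]^n$, and put $Y_j':=X_j+\frac12$ modulo one. Then $\gamma(X_j,Y_j')=1$ and $\tau(X_i,Y_j')=0$ for all $i,j$. Let $L:=\lfloor\sum_iX_i\rfloor$. Given $L=l$, the laws of $\bX$ and of $\bY'$ both have relative entropy $-\log\Pr(L=l)$ with respect to $\lambda^n$.

By Marton's inequality \cite{marton}, a law with relative entropy $D$ can be coupled with $\lambda^n$ so that the expected number of differing coordinates is at most $\sqrt{nD/2}$. Applying this twice, we obtain a vector $\bY$ that has the same conditional law as $\bX$ given $L$ and satisfies
\[
\sum_j\Pr(Y_j\ne Y_j')\le\sqrt{2n\log n}=o(n).
\]
Here we used that $L$ has entropy at most $\log n$. The vector $\bY$ is uniform. Moreover, $\sum_j\max_i|\tau(X_i,Y_j)|=o(n)$ and $\sum_j(1-\gamma_{jj})=o(n)$. By \eqref{eq:cs} and Lemma~\ref{lem:fkn},
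\[
\sum_{i\ne j}|\gamma_{ij}|\le\frac12\sum_{i\ne j}(u_{ij}+v_{ij})\le\sum_j\Big(1-\frac{u_{jj}+v_{jj}}2\Big)\le\sum_j(1-\gamma_{jj})=o(n).
\]
Finally, $|\sum_iX_i-\sum_jY_j|<1$ gives $\sum_{i,j}\rho(X_i,Y_j)\ge n-6$. As $\tau=(\gamma+2\rho)/3$, we conclude that $\kappa_n\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proofgauss}

We assume unit variances. Let $\mathcal H$ be the closed linear span of all $X_t,Y_t$ in $L_2$, with inner product $\ip\cdot\cdot$. For $V\in\mathcal H$, let $V_t$ be its shift by $t$. The decay of the autocovariances implies
\begin{equation}\label{eq:weak}
\ip V{X_t}\to0\quad\text{and}\quad\ip V{Y_t}\to0\qquad(|t|\to\infty)
\end{equation}
for all $V\in\mathcal H$. It also implies that the spectral measures have no atoms. Hence finitely many $X_t$, or finitely many $Y_t$, are linearly independent. We write $M:=\min_{t\le n}X_t$ and $M':=\min_{t\le n}Y_t$, where $t$ runs from $1$ to $n$, and we drop the index $n$ from $p_n,q_n,r_n$.

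We use three classical facts. Gaussian distribution functions are log-concave \cite{prekopa}. For fixed variances, Gaussian orthant probabilities increase with the covariances \cite{slepian}. Finally, under the density $\exp(W-\|W\|^2/2)$, with $W\in\mathcal H$, the family $(Z-\ip ZW)_{Z\in\mathcal H}$ has the original law of $(Z)_{Z\in\mathcal H}$. This is the Cameron--Martin formula.

\begin{lemma}\label{lem:scale}
We have $\log(1/q)/\log n\to\infty$. Moreover, fix $\delta\in(0,1)$ and define $y=y_n>0$ by $\Pr(M'>y)=\delta q$. Then $y\to0$ and, for every $V\in\mathcal H$,
\[
y\,\E\Big[\max_{t\le n}|V_t|\ \Big|\ M'>0\Big]\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Given $\eps\in(0,1)$, choose $\ell$ such that $|\ip{Y_0}{Y_k}|\le\eps^2/2$ for $|k|\ge\ell$. Compare $Y_\ell,Y_{2\ell},\dots$ with $\sqrt\eps\,\eta_0+\sqrt{1-\eps}\,\eta_i$, where the $\eta_i$ are independent standard normal. Slepian's inequality gives
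\[
q\le\Pr\big(\sqrt\eps\,\eta_0>\sqrt{(1-\eps)\log n}\big)+\Pr\big(\eta_1>-\sqrt{\log n}\big)^{\lfloor n/\ell\rfloor}
\le n^{-(1-\eps)/(2\eps)}+\exp\big(-n^{1/2+o(1)}\big).
\]
This proves the first assertion.

The function $\Psi(z):=\Pr(Y_t+z_t>0\text{ for }t\le n)$ is smooth and log-concave on $\R^n$. Put
\[
\Lambda_t:=\partial_t\log\Psi(0)>0,\qquad\Lambda:=\sum_{t\le n}\Lambda_t,\qquad\mu:=\sum_{t\le n}\Lambda_tY_t\in\mathcal H .
\]
Then
\begin{equation}\label{eq:tangent}
\Psi(z)\le q\exp\Big(\sum_t\Lambda_tz_t\Big).
\end{equation}
Taking all $z_t=-y$ yields $y\le\log(1/\delta)/\Lambda$. Taking all $z_t=2\sqrt{\log n}$, for which $\Psi(z)\ge1/2$, yields $\Lambda\ge\log(1/(2q))/(2\sqrt{\log n})$. Hence $\Lambda/\sqrt{\log n}\to\infty$, and $y\to0$.

By the Cameron--Martin formula and \eqref{eq:tangent},
\[
\E[e^W\mid M'>0]\le\exp\big(\ip W\mu+\|W\|^2/2\big),\qquad W\in\mathcal H .
\]
Thus, given $M'>0$, each $W$ is sub-Gaussian with mean $\ip W\mu$, and
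\[
\E\Big[\max_{t\le n}|V_t|\ \Big|\ M'>0\Big]\le\|V\|\big(\|\mu\|+\sqrt{2\log(2n)}\big).
\]

It remains to show that $\|\mu\|=o(\Lambda)$. By \eqref{eq:tangent}, $\Pr(Y_t>u\mid M'>0)\le e^{-\Lambda_tu}$ for $u\ge0$. Integration gives $\Lambda_t\ip{Y_t}\mu\le1$. The set $J:=\{t\le n:\ip{Y_t}\mu>\eps\|\mu\|\}$ satisfies
\[
\eps^2|J|^2\le\Big\|\sum_{t\in J}Y_t\Big\|^2\le2\ell|J|+\eps^2|J|^2/2,
\]
so $|J|\le4\ell/\eps^2$. Since $\|\mu\|\le\Lambda$, we obtain
\[
\|\mu\|^2=\sum_t\Lambda_t\ip{Y_t}\mu\le4\ell/\eps^2+\eps\Lambda^2 .
\]
As $\Lambda\to\infty$ and $\eps$ is arbitrary, the lemma follows.
\end{proof}

The lemma applies to $X$ as well. In particular, $p,q\to0$. If $Y$ is a lagged copy of $X$, then $Y_t=X_{t+k}$ and $r_n=p_{n+|k|}$ for $n\ge|k|$. For nonnegative autocovariances, Slepian's inequality gives $p_{n+1}\ge p_n/2$. Together with \eqref{eq:orthant}, this proves (ii).

For (i), suppose that $\tau_n$ does not tend to zero. Then $r/\sqrt{pq}$ is bounded away from zero along a subsequence. Since $r\le\min(p,q)$, there is $\delta\in(0,1/2)$ with $r\ge2\delta\max(p,q)$ along it. From now on, $n$ belongs to this subsequence. Define $x,y>0$ by $\Pr(M>x)=\delta p$ and $\Pr(M'>y)=\delta q$. Log-concavity gives $\Pr(M>-x)\Pr(M>x)\le p^2$. Therefore
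\begin{equation}\label{eq:two}
\Pr(M>-x)\le p/\delta,\qquad\Pr(M>0,\ 0<M'\le y)\ge r-\delta q\ge r/2 .
\end{equation}
Fix an integer $R>4/\delta^2$.

\medskip\noindent\emph{Step 1: Moving the facets.}
Let $V\in\mathcal H$ and $\eta>0$ satisfy
\begin{equation}\label{eq:adm}
\ip V{Y_0}=1,\qquad\ip V{Y_l}\le1,\qquad\ip V{X_l}\le\eta\qquad\text{for all }l\in\Z .
\end{equation}
We claim that $x<R\eta y$ for all large $n$. Suppose instead that $x\ge R\eta y$ for arbitrarily large $n$. For $1\le j\le n$ and $1\le i\le R$, define
\begin{align*}
E_j&:=\{M>0,\ 0<M'\le y,\ Y_j=M',\ Ry|V_j|\le1/4\},\\
F_{ij}&:=\{M>-x,\ -iy<M'\le-(i-1)y,\ Y_j=M'\}.
\end{align*}
By \eqref{eq:two}, Lemma~\ref{lem:scale} and Markov's inequality, $\sum_j\Pr(E_j)\ge r/2-o(q)\ge r/4$ for large $n$.

Put $W:=iyV_j$, and replace every $Z\in\mathcal H$ by $Z-\ip ZW$. By \eqref{eq:adm}, this lowers $Y_j$ by $iy$, every other $Y_t$ by at most $iy$, and every $X_t$ by at most $R\eta y\le x$. Hence, on $E_j$, the translated variables satisfy the conditions that define $F_{ij}$. Since $y\to0$, the Cameron--Martin formula yields, for large $n$,
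\[
\Pr(F_{ij})\ge\E\big[1_{E_j}\exp(W-\|W\|^2/2)\big]\ge\tfrac12\Pr(E_j).
\]
The minimum $M'$ is almost surely attained only once. Thus the $F_{ij}$ are disjoint up to null sets, and they are contained in $\{M>-x\}$. By \eqref{eq:two}, $p/\delta\ge Rr/8\ge R\delta p/4$. This contradicts the choice of $R$.

\medskip\noindent\emph{Step 2: Each series is a positive filter of the other.}
Step 1 with $V=Y_0$ and $\eta=1$ gives $x<Ry$ for large $n$. Exchanging the roles of $X$ and $Y$ gives $y<Rx$. Hence \eqref{eq:adm} forces $\eta>R^{-2}$. It follows that
\begin{equation}\label{eq:support}
\sup_l\ip V{Y_l}\le R^2\sup_l\ip V{X_l}\qquad\text{for all }V\in\mathcal H .
\end{equation}
Indeed, both suprema are nonnegative by \eqref{eq:weak}. If the left one is positive, it is attained, and we can shift and rescale $V$ to meet the first two conditions in \eqref{eq:adm}.

The set $\{\sum_la_lX_l:a_l\ge0,\ \sum_la_l\le R^2\}$ is convex. By \eqref{eq:weak}, it is the image of a weak$^*$ compact subset of $\ell^1$ under a weak$^*$-to-weak continuous map, so it is closed. Its support function is the right side of \eqref{eq:support}. By the Hahn--Banach theorem, it contains $Y_0$. By symmetry, we arrive at
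\[
Y_0=\sum_la_lX_l,\qquad X_0=\sum_la_l'Y_l
\]
with nonnegative summable sequences $a$ and $a'$.

\medskip\noindent\emph{Step 3: The filters are shifts.}
With $c:=a*a'$, we have $X_0=\sum_lc_lX_l$. The continuous function $\sum_lc_le^{il\omega}$ therefore equals one on the support of the spectral measure of $X$. At $\omega=0$, this gives $\sum_lc_l=1$. On the other hand, $1=\sum_lc_l\ip{X_l}{X_0}$, and $\ip{X_l}{X_0}<1$ for $l\ne0$. Hence $c$ is concentrated at $0$. As $a$ and $a'$ are nonnegative, $a$ is concentrated at a single point $k$, and $Y_0=X_k$. \qed

\subsection{Proof of Theorem~\ref{thm:patterns}}\label{sec:proofpatterns}

For a lagged copy with lag $k$, the counts differ by at most $|k|$. For the converse, let $\mathcal A$ be the set of real functions on $\R^\Z$ that depend only on the ordinal pattern of some finite window. This is a shift-invariant algebra. By assumption, every $f\in\mathcal A$ satisfies $\E f(X)=\E f(Y)$, and $f(\theta^tX)-f(\theta^tY)$ has long-run variance zero. Applying the first property to $f\cdot(f\circ\theta^k)$ shows that the two autocovariance functions agree. Hence
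\begin{equation}\label{eq:lr}
\sum_k\Cov\big(f(X),f(\theta^kX)\big)=\sum_k\Cov\big(f(Y),f(\theta^kX)\big).
\end{equation}

Let $g\in\mathcal A$ depend on the window $[-w,w]$, with $\E g(X)=0$ and $\E g(X)^2=1$. Put
\[
a_k:=\E[g(X)g(\theta^kX)],\qquad c_k:=\E[g(Y)g(\theta^kX)].
\]
Fix $m\ge1$ and insert $f=\prod_{j=0}^{m-1}g\circ\theta^{jd}$ into \eqref{eq:lr}. As $d\to\infty$, the $k$th terms on the two sides tend to $a_k^m$ and $c_k^m$ by strong mixing.

To pass to the limit in the sums, let $\alpha(k)$ be the mixing coefficients, with $\alpha(k):=1$ for $k\le0$. Below, $C$ depends only on $g$ and $m$. The earliest factor of the product is centered. Separating it from the others bounds the $k$th term by $C\alpha(\min(|k|,d)-2w)$. For $|k|>md$, the term is also at most $C\alpha(|k|-(m-1)d-2w)$. For $d\ge K$, the terms with $|k|>K$ thus contribute at most
\[
C\sum_{k>K}\alpha(k-2w)+Cd\,\alpha(d-2w).
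\]
Since $\alpha$ is summable and nonincreasing, $d\,\alpha(d)\to0$. We obtain
\[
\sum_ka_k^m=\sum_kc_k^m\qquad\text{for every }m\ge1 .
\]

Both sequences are summable and bounded by one in absolute value. By mixing, $|a_k|<1$ for $k\ne0$. As $m\to\infty$ through odd values, the left side tends to one. This is impossible if $c_k<1$ for all $k$. Hence $g(Y)=g(\theta^kX)$ almost surely for some $k$, and this $k$ is unique.

The lag does not depend on $g$. Indeed, if $g'$ is another such function, then each $g+ug'$, $u\in\R$, satisfies an identity of this form. Two different values of $u$ share the same lag, and so do $g$ and $g'$. Therefore one $k$ works for all of $\mathcal A$. In particular, $Y_t$ is ranked below $Y_0$ exactly when $X_{t+k}$ is ranked below $X_k$. Averaging over $1\le t\le n$ and using the Glivenko--Cantelli theorem for ergodic sequences gives $Y_0=X_k$. \qed

\section{Conclusion and Outlook}

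We have shown that, under (M) and (P), the long-run Kendall's $\tau$ plays the same role for two time series with an unknown delay as Kendall's $\tau$ does for two random variables. It respects the concordance ordering, changes sign under reflection, and equals one exactly for lagged copies. The long-run versions of Pearson's and Spearman's coefficients lack the last property. This gives a precise meaning to the special status that \cite{betken} attributes to Kendall's $\tau$. For the Gaussian processes of Theorem~\ref{thm:gauss}, the original multivariate coefficient vanishes on long windows unless the shift is exact, so that $\kappa$ is better suited for measuring partial dependence. Like every signed coefficient, $\kappa$ can vanish for dependent series.

Two questions remain open. We have proved stability only for vectors with independent components, and a quantitative version of Theorem~\ref{thm:main} for serially dependent series would be of interest. Furthermore, the spectral assumption in Theorem~\ref{thm:gauss} enters only in the last step of the proof, and we do not know whether it can be removed.

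\begin{thebibliography}{99}\small

\bibitem{aizenman} M. Aizenman, S. Goldstein, J.L. Lebowitz, Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems, J. Stat. Phys. 103 (2001) 601--618.

\bibitem{bandt} C. Bandt, B. Pompe, Permutation entropy: a natural complexity measure for time series, Phys. Rev. Lett. 88 (2002) 174102.

\bibitem{berbee} H.C.P. Berbee, Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum, Amsterdam, 1979.

\bibitem{betken} A. Betken, H. Dehling, I. N\"u\ss gen, A. Schnurr, Ordinal pattern dependence as a multivariate dependence measure, J. Multivariate Anal. 186 (2021) 104798.

\bibitem{boyle} M. Boyle, W. Krieger, Periodic points and automorphisms of the shift, Trans. Amer. Math. Soc. 302 (1987) 125--149.

\bibitem{chatterjee} S. Chatterjee, A new coefficient of correlation, J. Amer. Statist. Assoc. 116 (2021) 2009--2022.

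\bibitem{daniels} H.E. Daniels, Rank correlation and population models, J. Roy. Statist. Soc. Ser. B 12 (1950) 171--181.

\bibitem{dette} H. Dette, K.F. Siburg, P.A. Stoimenov, A copula-based non-parametric measure of regression dependence, Scand. J. Stat. 40 (2013) 21--41.

\bibitem{feldheim} N. Feldheim, O. Feldheim, S. Nitzan, Persistence of Gaussian stationary processes: a spectral perspective, Ann. Probab. 49 (2021) 1067--1096.

\bibitem{fisherlee} N.I. Fisher, A.J. Lee, Nonparametric measures of angular-angular association, Biometrika 69 (1982) 315--321.

\bibitem{fkn} E. Friedgut, G. Kalai, A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, Adv. in Appl. Math. 29 (2002) 427--437.

\bibitem{grothe} O. Grothe, J. Schnieders, J. Segers, Measuring association and dependence between random vectors, J. Multivariate Anal. 123 (2014) 96--110.

\bibitem{hofert} M. Hofert, W. Oldford, A. Prasad, M. Zhu, A framework for measuring dependence between random vectors, arXiv:1801.03596, 2018.

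\bibitem{jendrej} J. Jendrej, K. Oleszkiewicz, J.O. Wojtaszczyk, On some extensions of the FKN theorem, Theory Comput. 11 (2015) 445--469.

\bibitem{lyons} R. Lyons, J.E. Steif, Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination, Duke Math. J. 120 (2003) 515--575.

\bibitem{marton} K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, Ann. Probab. 24 (1996) 857--866.

\bibitem{nazarov} F. Nazarov, On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, pp. 169--187.

\bibitem{prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{rubinstein} A. Rubinstein, M. Safra, Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input, arXiv:1512.09045, 2015.

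\bibitem{schnurr} A. Schnurr, An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series, Statist. Papers 55 (2014) 919--931.

\bibitem{schnurrdehling} A. Schnurr, H. Dehling, Testing for structural breaks via ordinal pattern dependence, J. Amer. Statist. Assoc. 112 (2017) 706--720.

\bibitem{silbernagel} A. Silbernagel, A. Schnurr, Ordinal pattern dependence and multivariate measures of dependence, arXiv:2401.13007, 2024.

\bibitem{slepian} D. Slepian, The one-sided barrier problem for Gaussian noise, Bell System Tech. J. 41 (1962) 463--501.

\bibitem{tchen} A.H. Tchen, Inequalities for distributions with given marginals, Ann. Probab. 8 (1980) 814--827.

\bibitem{vanhecke} R. Van Hecke, S. Volgushev, H. Dette, Fourier analysis of serial dependence measures, J. Time Series Anal. 39 (2018) 75--89.

\bibitem{yokoyama} R. Yokoyama, Moment bounds for stationary mixing sequences, Z. Wahrsch. Verw. Gebiete 52 (1980) 45--57.

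\end{thebibliography}
\end{document}
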